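\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rea}{Re}

\title{A Cauchy--Schwarz proof of Lehner-type edge bounds\\
for GUE sums with Hermitian coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $H_M=A_0\otimes I_M+M^{-1/2}\sum_{i=1}^nA_i\otimes G_i$, where the $A_i$
are Hermitian $N\times N$ matrices and the $G_i$ are independent $M\times M$
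GUE matrices with entries of variance one. Write $\rho_*$ for the norm of the
free semicircular model, as given by Lehner's formula, and put
$\sigma=\|\sum_{i=1}^nA_i^2\|_{\op}^{1/2}$. Collins and Yamagishi proved that
$\E\|H_M\|_{\op}\le\rho_*+9\sigma\sqrt{nN/M}$ when $M\ge N$ and
$A_1,\ldots,A_n\succeq0$. We give a short, self-contained proof, which uses
Hermite polynomials, the Cauchy--Schwarz inequality and one differential
inequality. It needs no Gaussian comparison, concentration or duality
theorem, and no positivity of the coefficients. It shows that
\[
  \E\|H_M\|_{\op}\le\rho_*+\sigma\left(\frac{\log(2NM)}{M}\right)^{2/3}
  \qquad\text{whenever }\log(2NM)\le2M,
\]
with corresponding one-sided bounds for the two spectral edges. For $M\ge N$
the error is at most $3\sigma/\sqrt M$.
\end{abstract}

\section{Introduction}

Large independent GUE matrices are modelled by free semicircular variables.
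Voiculescu~\cite{Voiculescu} established this for normalized traces of
polynomials, and Haagerup and Thorbj\o rnsen~\cite{HT2005} for their operator
norms. The second result rests on the study of linear expressions with matrix
coefficients. We are concerned with upper bounds for such expressions at a
fixed matrix size, and with how little is needed to prove them.

The model is
\[
  H_M=A_0\otimes I_M+\frac1{\sqrt M}\sum_{i=1}^nA_i\otimes G_i,
\]
where $n\ge1$, the matrices $A_0,\ldots,A_n\in M_N(\C)$ are Hermitian, and
$G_1,\ldots,G_n$ are independent $M\times M$ GUE matrices with
$\E|(G_i)_{ab}|^2=1$. Put
\[
  \eta(X)=\sum_{i=1}^nA_iXA_i,\qquad \sigma=\|\eta(I_N)\|_{\op}^{1/2},
\]
and define
\begin{equation}
  \label{eq:rho}
  \rho_+=\inf_{Z\succ0}\lambda_{\max}\bigl(A_0+Z+\eta(Z^{-1})\bigr),
  \qquad
  \rho_-=\sup_{Z\prec0}\lambda_{\min}\bigl(A_0+Z+\eta(Z^{-1})\bigr).
\end{equation}
By Lehner's formula~\cite{Lehner}, in the form recorded in~\cite{CY}, these
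are the extreme points of the spectrum of
$A_0\otimes1+\sum_iA_i\otimes s_i$, where $(s_i)$ is a standard free
semicircular family. That operator therefore has norm
$\rho_*=\max\{\rho_+,-\rho_-\}$. This explains the meaning of the bounds
below; their proof uses only the definitions~\eqref{eq:rho}.

The main theorem of Collins and Yamagishi~\cite{CY} states that
\begin{equation}
  \label{eq:CY}
  \E\|H_M\|_{\op}\le\rho_*+9\sigma\sqrt{\frac{nN}{M}}
  \qquad\text{if }M\ge N\text{ and }A_1,\ldots,A_n\succeq0.
\end{equation}
Our purpose is to give a simpler proof. The argument turns out to yield the
following stronger statement.

\begin{restatable}[Main theorem]{theorem}{mainthm}
  \label{thm:main}
  Let $A_0,\ldots,A_n$ be Hermitian, suppose that $\log(2NM)\le2M$, and put
  $\delta=(\log(2NM)/M)^{2/3}$. Then
  \[
    \E\lambda_{\max}(H_M)\le\rho_++\sigma\delta,\qquad
    \E\lambda_{\min}(H_M)\ge\rho_--\sigma\delta,\qquad
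    \E\|H_M\|_{\op}\le\rho_*+\sigma\delta.
  \]
  If $M\ge N$, then the hypothesis holds and $\delta\le3/\sqrt M$.
\end{restatable}

Since $3/\sqrt M\le9\sqrt{nN/M}$, this contains \eqref{eq:CY}. It also
contains the two edge estimates of~\cite{CY} and their extension to
covariance maps with a positive semidefinite Kraus decomposition.

\begin{corollary}[Growing coefficients]
  \label{cor:asymptotic}
  Allow $n$, $N$ and the Hermitian coefficients to depend on $M$. If $\sigma$
  stays bounded and $\log N=o(M)$, then $\E\|H_M\|_{\op}\le\rho_*+o(1)$ as
  $M\to\infty$.
\end{corollary}

\begin{proof}
  Theorem~\ref{thm:main} applies for large $M$, and $\delta\to0$.
\end{proof}

The theorem follows by Jensen's inequality from a single estimate.

\begin{restatable}[Exponential moment estimate]{proposition}{expprop}
  \label{prop:exp}
  Let $A_0,\ldots,A_n$ be Hermitian. If $t>0$ and $\sigma t\le2M$, then
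  \[
    \E\Tr e^{tH_M}\le NM\exp\left(t\rho_++\frac{\sigma^3t^3}{8M^2}\right).
  \]
\end{restatable}

To prove it, we let $H_M$ act by multiplication on vector-valued polynomials
in the Gaussian entries. Two applications of Cauchy--Schwarz bound this
operator by $\rho_+$ plus an excess $\sigma k/M$ in Hermite degree $k$. We
then follow $e^{sH_M}$ in a weighted norm, in which the weight of degree $k$
decays at rate $\sigma k/M$. The decay cancels the excess.

For comparison, the proof in~\cite{CY} indexes a Gaussian process by density
matrices and coisometries, and applies the Sudakov--Fernique theorem with
drift. The increments are controlled by the Araki--Yamagami inequality, which
is where positivity is used. Trace-norm duality, a dual expression for
$\rho_\pm$, a Chevet-type bound for a rectangular Gaussian matrix, and
Gaussian concentration then complete the argument. None of these steps occurs
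here.

The closest work in method is that of Bandeira, Kunisky, Nizi\'c-Nikolac,
Pesenti and Wang~\cite{BKNPW}. They represent a Gaussian matrix by creation
and annihilation operators, complete a square with Lehner's matrix $Z$,
control the commutator term by the number operator, and restrict to
polynomials of low degree. We use the same framework. In particular,
Lemma~\ref{lem:row} is a GUE version of their commutation argument, and its
Cauchy--Schwarz step parallels \cite[Proposition~1.3]{BKNPW}. A related
estimate for matrices of $q$-creation operators with $|q|<1$ is due to
Shlyakhtenko~\cite[Theorem~5]{Shlyakhtenko}. The free-norm bound
\cite[Theorem~1.6]{BKNPW} holds for every centered self-adjoint Gaussian
matrix, but it does not give \eqref{eq:CY}: already for $n=N=1$, its error
has order $\sigma(\log M/M)^{1/3}$.

We add two things to that framework. First, we use the completed square
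twice, with two choices of $Z$, which makes the error independent of $A_0$
and of the optimizer in \eqref{eq:rho}. Second, we introduce the
time-dependent weight. Exponential weights are a classical tool for
Schr\"odinger operators and heat kernels, going back to
Aronson~\cite{Aronson}, Combes and Thomas~\cite{CombesThomas} and
Davies~\cite{Davies}; here the Hermite degree plays the role of distance.
Exponential moments of Gaussian matrices with operator coefficients were
estimated earlier, by combinatorial means, by Haagerup and
Thorbj\o rnsen~\cite{HT1999}.

Other methods cover signed coefficients with different errors. The
interpolation bounds of \cite{BBvH,BCSvH} give an error of order
$\sigma(N/M)^{1/4}\log^{3/4}(NM)$ in this model, and those of~\cite{BCSvH}
are two-sided. Chen, Garza-Vargas and van Handel~\cite{CGVvH} prove strong
convergence for polynomials of fixed degree when $\log N=o(M)$, so the range
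of $N$ in Corollary~\ref{cor:asymptotic} is not new. Their error is relative
to the free norm and has unspecified constants. Stojnic~\cite{Stojnic}
studies the limit of the edge for a real symmetric model with fixed positive
semidefinite coefficients, again through Gaussian comparison.

Section~\ref{sec:setup} recalls the Hermite calculus.
Section~\ref{sec:form} contains the two Cauchy--Schwarz estimates, and
Section~\ref{sec:proof} deduces Proposition~\ref{prop:exp} and
Theorem~\ref{thm:main}. Section~\ref{sec:scope} comments on the limits of the
argument.

\section{Setup and preliminaries}
\label{sec:setup}

If $\sigma=0$, then $H_M=A_0\otimes I_M$ has extreme eigenvalues $\rho_\pm$,
and the bounds on $H_M$ are trivial. We assume $\sigma>0$ from now on.

Let $\xi=(\xi_\alpha)$ list the diagonal entries of the $G_i$, together with
$\sqrt2$ times the real and imaginary parts of the entries above the
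diagonal. These are $nM^2$ independent real standard Gaussians. Let $\cP$ be
the space of complex polynomials in $\xi$, with $\ip fg=\E[\bar fg]$. All our
operators act on polynomials, and adjoints refer to this inner product.

The orthonormal Hermite polynomials satisfy
\[
  h_k'=\sqrt k\,h_{k-1},\qquad xh_k-h_k'=\sqrt{k+1}\,h_{k+1}.
\]
The products $\prod_\alpha h_{k_\alpha}(\xi_\alpha)$ form an orthonormal basis
of $\cP$. Let $\cP_k$ be the span of those with $\sum_\alpha k_\alpha=k$, and
let $D$, the number operator, act on $\cP_k$ as multiplication by $k$. By the
two identities above, $c_\alpha=\xi_\alpha-\partial_\alpha$ maps $\cP_k$ into
$\cP_{k+1}$ and has adjoint $\partial_\alpha$. Moreover,
\[
  \xi_\alpha=c_\alpha+c_\alpha^*,\qquad
  c_\alpha^*c_\beta=\delta_{\alpha\beta}+c_\beta c_\alpha^*,\qquad
  \sum_\alpha c_\alpha c_\alpha^*=D.
\]

The $nM^2$ entries $(G_i)_{ab}$ are orthonormal linear forms in $\xi$, so
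$(G_i)_{ab}=\sum_\alpha U_{iab,\alpha}\xi_\alpha$ for a unitary matrix $U$.
As $G_i$ is Hermitian, $U_{iba,\alpha}=\overline{U_{iab,\alpha}}$. The
operators $\ell_{iab}=\sum_\alpha U_{iab,\alpha}c_\alpha$ therefore satisfy
\begin{equation}
  \label{eq:ccr}
  (G_i)_{ab}=\ell_{iab}+\ell_{iba}^*,\qquad
  \ell_x^*\ell_y=\delta_{xy}+\ell_y\ell_x^*,\qquad
  \sum_x\ell_x\ell_x^*=D,
\end{equation}
where $x$ and $y$ range over the triples $(i,a,b)$.

Set $\cH_k=\C^N\otimes\C^M\otimes\cP_k$, and let $\cH$ be the algebraic direct
sum of these orthogonal spaces. Matrices in $M_N(\C)$ act on the first tensor
factor. They commute with $D$ and with the operator matrices
\[
  L_i=\frac1{\sqrt M}\,(\ell_{iab})_{a,b=1}^M,
\]
which act on the other two factors. By \eqref{eq:ccr}, multiplication by the
random matrix $H_M$ is the operator
\begin{equation}
  \label{eq:H}
  H=A_0+T+T^*,\qquad T=\sum_{i=1}^nA_iL_i,
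\end{equation}
on $\cH$, and $T$ maps $\cH_k$ into $\cH_{k+1}$.

\section{The quadratic-form estimate}
\label{sec:form}

Free creation operators are isometries with orthogonal ranges. We first show
that the $L_i$ obey the corresponding upper bound, up to a factor that is
close to one in degrees $k\ll M$.

\begin{lemma}[Row bound]
  \label{lem:row}
  For $f_1,\ldots,f_n\in\cH_k$,
  \[
    \Bigl\|\sum_iL_if_i\Bigr\|^2\le\Bigl(1+\frac kM\Bigr)\sum_i\|f_i\|^2.
  \]
\end{lemma}

\begin{proof}
  Let $f_{ib}\in\C^N\otimes\cP_k$, $1\le b\le M$, be the coordinates of $f_i$
  along $\C^M$. The commutation relation in \eqref{eq:ccr} gives
  \[
    M\Bigl\|\sum_iL_if_i\Bigr\|^2
    =\sum_{a,i,b,j,d}\ip{\ell_{iab}f_{ib}}{\ell_{jad}f_{jd}}
    =M\sum_i\|f_i\|^2
    +\sum_{a,i,b,j,d}\ip{\ell_{jad}^*f_{ib}}{\ell_{iab}^*f_{jd}}.
  \]
  Exchanging $(i,b)$ with $(j,d)$ swaps the two vectors in the last inner
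  product. By Cauchy--Schwarz, the last sum is thus at most
  \[
    \sum_{i,b}\sum_{j,a,d}\|\ell_{jad}^*f_{ib}\|^2
    =\sum_{i,b}\ip{f_{ib}}{Df_{ib}}
    =k\sum_i\|f_i\|^2.\qedhere
  \]
\end{proof}

The next lemma brings in Lehner's edge. For $\theta=0$ it says that
$H\preceq\rho_++\sigma D/M$.

\begin{lemma}[Weighted Lehner bound]
  \label{lem:form}
  For $\theta\in\mathbb R$ and $u\in\cH$,
  \[
    \Rea\ip{u}{e^{\theta D}He^{-\theta D}u}
    \le(\rho_++\sigma\sinh^2\theta)\|u\|^2+\frac\sigma M\ip u{Du}.
  \]
\end{lemma}

\begin{proof}
  Write $u=\sum_ku_k$ with $u_k\in\cH_k$, and put
  \[
    r_k=\sqrt{1+k/M},\qquad
    b_k=\frac2{r_k}\,|\ip{u_{k+1}}{Tu_k}|,\qquad
    \varepsilon_k=r_k\cosh\theta-1.
  \]
  Since $T$ raises the degree by one, \eqref{eq:H} gives
  $e^{\theta D}He^{-\theta D}=A_0+e^\theta T+e^{-\theta}T^*$. The left side of
  the lemma is therefore
  \begin{equation}
    \label{eq:split}
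    \ip u{A_0u}+2\cosh\theta\,\Rea\ip u{Tu}
    \le\ip u{A_0u}+\sum_kb_k+\sum_k\varepsilon_kb_k.
  \end{equation}
  For any $Z\succ0$ in $M_N(\C)$ we have
  $\ip{u_{k+1}}{Tu_k}=\ip{Z^{1/2}u_{k+1}}{\sum_iL_iZ^{-1/2}A_iu_k}$.
  Cauchy--Schwarz and Lemma~\ref{lem:row} yield
  \begin{equation}
    \label{eq:bk}
    b_k\le2\|Z^{1/2}u_{k+1}\|\Bigl(\sum_i\|Z^{-1/2}A_iu_k\|^2\Bigr)^{1/2}
    \le\ip{u_{k+1}}{Zu_{k+1}}+\ip{u_k}{\eta(Z^{-1})u_k}.
  \end{equation}

  We use \eqref{eq:bk} twice. Summing over $k$ and then optimizing over $Z$,
  we obtain
  \[
    \ip u{A_0u}+\sum_kb_k
    \le\inf_{Z\succ0}\ip u{(A_0+Z+\eta(Z^{-1}))u}\le\rho_+\|u\|^2.
  \]
  Taking $Z=\sigma I_N$ instead gives
  $b_k\le\sigma(\|u_{k+1}\|^2+\|u_k\|^2)$. The numbers $\varepsilon_k$ are
  nonnegative and increasing, and
  $2\varepsilon_k\le r_k^2+\cosh^2\theta-2=\sinh^2\theta+k/M$. Hence
  \[
    \sum_k\varepsilon_kb_k\le2\sigma\sum_k\varepsilon_k\|u_k\|^2
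    \le\sigma\sinh^2\theta\,\|u\|^2+\frac\sigma M\ip u{Du}.
  \]
  Insert the last two displays into \eqref{eq:split}.
\end{proof}

\section{Exponential moments and proof of the main theorem}
\label{sec:proof}

We now let $\theta$ decrease at speed $\sigma/M$, so that the derivative of
the weight cancels the last term in Lemma~\ref{lem:form}. A cutoff in the
degree keeps the calculation finite-dimensional.

\expprop*

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
  Fix a unit vector $v\in\cH_0=\C^N\otimes\C^M$ and an odd integer $K\ge1$.
  Let $\widehat H$ be the compression of $H$ to
  $\cH_0\oplus\cdots\oplus\cH_K$. It is a Hermitian operator on a
  finite-dimensional space that is invariant under $D$, so
  Lemma~\ref{lem:form} holds on this space with $\widehat H$ in place of $H$.
  Put $\tau=\sigma t/(2M)\le1$ and
  \[
    \theta(s)=\tau-\frac{\sigma s}M,\qquad
    w(s)=e^{\theta(s)D}e^{s\widehat H}v,\qquad 0\le s\le t/2.
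  \]
  Then $w(0)=v$ because $Dv=0$, and $w(t/2)=e^{t\widehat H/2}v$ because
  $\theta(t/2)=0$. By Lemma~\ref{lem:form},
  \[
    \frac d{ds}\|w\|^2
    =2\Rea\ip w{e^{\theta D}\widehat He^{-\theta D}w}
    -\frac{2\sigma}M\ip w{Dw}
    \le(2\rho_++2\sigma\sinh^2\theta)\|w\|^2.
  \]
  For $0\le\theta\le1$, convexity gives
  $\sinh\theta\le\theta\sinh1\le1.2\,\theta$, so that
  $2\sinh^2\theta\le3\theta^2$. As
  $\int_0^{t/2}3\sigma\theta(s)^2\,ds=M\tau^3$, integration yields
  \[
    \ip v{e^{t\widehat H}v}=\|w(t/2)\|^2\le e^{t\rho_++M\tau^3}.
  \]

  To remove the cutoff, let $p_K(x)=\sum_{j=0}^Kx^j/j!$. Since $K$ is odd,
  Taylor's theorem gives $p_K(x)\le e^x$ for all real $x$. For $j\le K$ the
  polynomial $H^jv$ has degree at most $K$, so $H^jv=\widehat H^jv$.
  Consequently,
  \[
    \E\bigl[v^*p_K(tH_M)v\bigr]=\ip v{p_K(t\widehat H)v}
    \le\ip v{e^{t\widehat H}v}\le e^{t\rho_++M\tau^3}.
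  \]
  The integrand is dominated by $e^{t\|H_M\|_{\op}}$, which is integrable
  because $\|H_M\|_{\op}$ grows at most linearly in $\xi$. Let $K\to\infty$
  and sum over an orthonormal basis of vectors $v$. This proves the claim,
  since $M\tau^3=\sigma^3t^3/(8M^2)$.
\end{proof}

\mainthm*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Put
  \[
    \Delta=\max\{\lambda_{\max}(H_M)-\rho_+,\ \rho_--\lambda_{\min}(H_M)\}.
  \]
  Since $\|H_M\|_{\op}\le\rho_*+\Delta$, all three bounds follow from
  $\E\Delta\le\sigma\delta$.

  Negating every coefficient turns $H_M$ into $-H_M$ and preserves $\sigma$.
  It turns $\rho_+$ into $-\rho_-$, as one sees by replacing $Z$ with $-Z$ in
  \eqref{eq:rho}. Apply Proposition~\ref{prop:exp} to both signs. For
  $0<\tau\le1$ and $t=2M\tau/\sigma$ we get
  \begin{equation}
    \label{eq:mgf}
    \E e^{t\Delta}
    \le e^{-t\rho_+}\E\Tr e^{tH_M}+e^{t\rho_-}\E\Tr e^{-tH_M}
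    \le2NM\,e^{M\tau^3}.
  \end{equation}
  The hypothesis allows the choice $\tau^3=\log(2NM)/(2M)$. By Jensen's
  inequality,
  \[
    \E\Delta\le\frac{\log(2NM)+M\tau^3}{t}=\frac32\sigma\tau^2
    =\Bigl(\frac{27}{32}\Bigr)^{1/3}\sigma\delta\le\sigma\delta.
  \]

  Finally, let $M\ge N$. Then $2NM\le2M^2\le e^{2M}$, which is the
  hypothesis. Using $\log y\le y/e$, we also find
  \[
    \log(2NM)\le\log2+8\log(M^{1/4})\le4M^{1/4}.
  \]
  Hence $\delta\le4^{2/3}M^{-1/2}\le3/\sqrt M$.
\end{proof}

\begin{remark}[Tail bound]
  Take $\tau=\sqrt\varepsilon$ in \eqref{eq:mgf} and apply Markov's
  inequality. For $\sigma>0$, all $n,N,M$ and $0<\varepsilon\le1$, this gives
  \[
    \mathbb P\{\Delta\ge\sigma\varepsilon\}\le2NM\,e^{-M\varepsilon^{3/2}}.
  \]
  The power $3/2$ is the one in the upper tail of the Tracy--Widom law.
\end{remark}

\section{Scope of the argument}
\label{sec:scope}

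The signs of $A_1,\ldots,A_n$ play no role because these matrices are
estimated only through the squared norms in \eqref{eq:bk}. This is consistent
with the counterexample in~\cite{CY}, which concerns an increment inequality
that we never use.

The weight is what brings the error down to $O(\sigma/\sqrt M)$ for $M\ge N$.
Suppose for instance that $A_0=0$, and use Lemma~\ref{lem:form} only at
$\theta=0$. One then has $\|\widehat H\|_{\op}\le\rho_*+\sigma K/M$, and so
$\E\Tr H_M^{2K}\le NM(\rho_*+\sigma K/M)^{2K}$. Optimizing over $K$ leaves an
error of order $\sigma\sqrt{\log(2NM)/M}$, which falls short of
\eqref{eq:CY} when $n$ and $N$ are fixed.

Outside the range $M\ge N$, some dependence on $N$ is unavoidable. Take
$n=N$, $A_0=0$ and $A_i=e_ie_i^*$. Then $\sigma=1$, and the choices
$Z=\pm I_N$ show that $\rho_*\le2$. But $H_M$ is a direct sum of $N$
independent normalized GUE matrices, so $\E\|H_M\|_{\op}\to\infty$ as
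$N\to\infty$ with $M$ fixed.

Like \eqref{eq:CY}, our estimates are one-sided. They keep the spectrum near
the interval $[\rho_-,\rho_+]$, but they do not show that its endpoints are
approached, and they say nothing about gaps inside it.

\end{document}
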